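\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\gh}{\widehat{\gamma}_{1,k}^{(\bullet)}(\beta)}
\newcommand{\gt}{\widetilde{\gamma}_{1,k}^{(\bullet)}(\beta)}
\newcommand{\ah}{\widehat{a}}
\newcommand{\nb}{\bar{n}}
\newcommand{\kb}{\bar{k}}
\begin{document}

\begin{center}
{\large Exact Deviation Rates and Almost Sure Laws for the Weighted Kaplan-Meier and Nelson-Aalen Estimators of the Tail Index}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent The weighted Kaplan-Meier and Nelson-Aalen estimators of Necir, Guesmia and Meraghni estimate the tail index of right-censored Pareto-type data under both weak and strong censoring. They are known to be consistent and asymptotically normal when their tuning parameter $\beta$ exceeds one. Under the same assumptions on the distributions, we find the logarithmic asymptotics of their deviation probabilities, with exact constants, and their exact almost sure behavior. The answers differ from those for Hill's estimator. With $k$ upper order statistics and any $\beta>0$, a fixed overestimation has probability $\exp(-k^{\beta/(1+\beta)+o(1)})$. In the usual models, strong consistency holds if and only if $k/(\log\log n)^{1+1/\beta}\to\infty$. For $\beta>1/2$, the upper tail in these models is Gaussian on the logarithmic scale up to an explicit multiple of $k^{(2\beta-1)/(4\beta+2)}$ standard deviations, and no further. The law of the iterated logarithm undergoes the same transition. The cause is a run of censored observations just below an uncensored maximum. For $\beta>1$, capping the weights removes this effect and leaves the limit law unchanged.\medskip

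\noindent\textbf{Keywords:} Extreme value index; Large and moderate deviations; Law of the iterated logarithm; Random censoring.\smallskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N02; 60F10; 60F15.

\section{\textbf{Introduction}}

\noindent In insurance and survival studies, the largest values of a heavy-tailed variable are often known only through lower bounds. Let $(X_j)_{j\ge1}$ and $(C_j)_{j\ge1}$ be two independent sequences of iid positive random variables (rv's), with continuous distribution functions $F$ and $G$. One observes $Z_j:=\min(X_j,C_j)$ and $\delta_j:=\mathbb{I}_{\{X_j\le C_j\}}$ for $j\le n$. The tails $\overline F:=1-F$ and $\overline G:=1-G$ are supposed regularly varying: for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\lim_{t\to\infty}\frac{\overline F(tx)}{\overline F(t)}=x^{-1/\gamma_1}\quad\text{and}\quad\lim_{t\to\infty}\frac{\overline G(tx)}{\overline G(t)}=x^{-1/\gamma_2}.
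\end{equation}
The limiting proportion of uncensored extremes is $p:=\gamma_2/(\gamma_1+\gamma_2)$, and we put $q:=1-p$. The distribution function $H$ of $Z$ has tail index $\gamma:=p\gamma_1$ and tail quantile function $U_H(t):=H^{\leftarrow}(1-1/t)$. Throughout, $k=k_n$ is an integer sequence with $k\to\infty$ and $k/n\to0$, and $h:=U_H(n/k)$. Let $Z_{1:n}<\dots<Z_{n:n}$ be the order statistics, $\delta_{[i:n]}$ their concomitants, and
\[
d_i:=\delta_{[n-i+1:n]},\qquad L_i:=\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\qquad\widehat p_k:=\frac1k\sum_{i=1}^kd_i.
\]

Einmahl et al. (2008) estimate $\gamma_1$ by dividing the estimator of Hill (1975) by $\widehat p_k$. Worms and Worms (2014) use a Kaplan-Meier integral instead, and Meraghni et al. (2025) a Nelson-Aalen integral. The Gaussian limits obtained for these integrals require $p>1/2$; see also Beirlant et al. (2019) and Bladt and Rodionov (2023). To cover all $0<p<1$, Necir et al. (2025) raised the product-limit weights to the power $\ah:=\beta/\widehat p_k$. With
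\[
P_i^{(NA)}:=\prod_{j=i+1}^k\exp\Big(-\ah\,\frac{d_j}j\Big)\quad\text{and}\quad P_i^{(KM)}:=\prod_{j=i+1}^k\Big(1-\frac{d_j}j\Big)^{\ah},
\]
their estimators are
\begin{equation}\label{est}
\gh:=\ah^{\,2}\sum_{i=1}^k\frac{d_i}i\,P_i^{(\bullet)}L_i,\qquad\bullet\in\{NA,KM\}.
\end{equation}
We set the estimators to $0$ when $\widehat p_k=0$. For $\beta>1$, the two theorems of Necir et al. (2025) give consistency in probability and, under a second-order condition on $F$, a Gaussian approximation with variance
\[
\sigma_\beta^2:=\frac{\gamma_1^2}p\,\frac{\beta^2}{2\beta-1}.
\]
In a sequel, Necir et al. (2026) prove asymptotic normality for a version of \eqref{est} from which the largest observations are removed. They again take $\beta>1$, and they add a second-order condition on $G$.

These results do not say how unlikely a large error is, how far the normal approximation reaches, or whether the estimators converge almost surely (a.s.). For complete data such questions are classical. Hill's estimator has large deviations at speed $k$ (Cheng, 1992), and its moderate deviations are studied by G\"osgens et al. (2026). It is strongly consistent when $k/\log\log n\to\infty$ (Deheuvels et al., 1988). Under censoring, Delafosse and Guillou (2002) and Zhang et al. (2018) prove a.s. convergence of other tail index estimators, and Gin\'e and Guillou (1999) obtain laws of the iterated logarithm for the product-limit processes. We know of no result of these kinds for \eqref{est} or for its unweighted predecessors.

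We answer the three questions, and the answers are not those of the complete-data theory. Informally, the reason is the following. The weight $P_i^{(\bullet)}$ is typically close to $(i/k)^\beta$, but it decreases only at uncensored observations. With probability $e^{-O(v)}$, the maximum is uncensored, the next $v$ observations are censored, and the top log-spacing is of order $v$. The first term of \eqref{est} is then of order $v(v/k)^\beta$. This competes with the Gaussian deviation of the same probability, which is of order $\sqrt{v/k}$. A similar competition is known for sums of stretched-exponential rv's (Nagaev, 1969; Brosset et al., 2020). Here the log-spacings have exponential tails, and the heavier tail is created by the random weights.

Section \ref{sec2} contains the results, and Section \ref{sec3} specializes them to standard models. The proofs are in Section \ref{sec4}. They rest on four propositions, which are established in Section \ref{appA}.

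\section{\textbf{Main results}}\label{sec2}

\noindent Let $p_n:=\PP(\delta_1=1\mid Z_1>h)$, which tends to $p$, and let $a_n:=\beta/p_n$. For $0<v\le k$, define
\[
w_n(v):=\left(\frac{\overline F(U_H(n/v))}{\overline F(h)}\right)^{a_n},\qquad t_n(v):=c_\beta\,v\,w_n(v),
\]
where
\[
c_\beta:=\frac{\gamma_1\,\beta^{2+\beta}}{p\,\kappa^\beta(1+\beta)^{1+\beta}},\qquad\kappa:=p\,e^{-1-J/p},
\]
and
\[
J:=\int_0^\infty\Big\{\log\big(q+pe^{-1/s}\big)+\frac ps\,\mathbb{I}_{\{s>1\}}\Big\}ds.
\]
The function $t_n$ is continuous and strictly increasing. By \eqref{potter} below, $w_n(v)=(1+o(1))(v/k)^{\beta+o(1)}$ uniformly in $v$. In the almost sure statements we write $\ell_n:=\log\log n$ and assume that
\begin{equation}\label{K}
k_n/\ell_n\to\infty,\quad\text{and}\quad k_{n'}/k_n\to1\text{ whenever }n\to\infty\text{ and }n'/n\to1.
\end{equation}
The second requirement holds for every regularly varying sequence $(k_n)$.

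\begin{theorem}\label{th1}
Assume \eqref{RV} and let $\beta>0$.

\noindent(i) Let $v=v_n\to\infty$ with $v/k\to0$ and $\liminf t_n(v)>0$. If $\varepsilon_n\sim t_n(v)$, then
\[
\log\PP\big(\gh-\gamma_1>\varepsilon_n\big)\sim-v.
\]
In particular, for every fixed $\varepsilon>0$,
\[
-\log\PP\big(\gh-\gamma_1>\varepsilon\big)\sim t_n^{-1}(\varepsilon)=k^{\beta/(1+\beta)+o(1)}.
\]
In contrast, $\PP(\gh-\gamma_1<-\varepsilon)\le e^{-c(\varepsilon)k}$ for some $c(\varepsilon)>0$ and all large $n$.

\noindent(ii) If \eqref{K} holds and $t_n(\ell_n)\to t_\infty\in[0,\infty]$, then
\[
\liminf_{n\to\infty}\gh=\gamma_1\quad\text{and}\quad\limsup_{n\to\infty}\gh=\gamma_1+t_\infty\quad\text{a.s.}
\]
\end{theorem}

\noindent Smaller deviations require control of the bias. We use the second-order condition of Necir et al. (2025): for some $\tau_1\le0$ and all $x>0$,
\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma_1}}{A_1(t)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1}.
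\end{equation}
Here $A_1\to0$ has ultimately constant sign, $|A_1|$ is regularly varying, and the right-hand side is defined by continuity when $\tau_1=0$. Nothing beyond \eqref{RV} is assumed of $G$. For $\beta>1/2$, put
\begin{equation}\label{r}
g_n(v):=\sigma_\beta\sqrt{\frac{2v}k},\qquad r_n(v):=\max_{0\le\theta\le1}\Big\{g_n(v)\sqrt{1-\theta}+t_n(v)\,\theta^{1+\beta}\Big\}.
\end{equation}

\begin{theorem}\label{th2}
Assume \eqref{RV} and \eqref{SO}, and let $\beta>1/2$.

\noindent(i) If $\sqrt kA_1(h)\to\lambda\in\mathbb R$, then
\[
\sqrt k\big(\gh-\gamma_1\big)\overset{\mathcal D}{\to}\mathcal N(\mu_\beta,\sigma_\beta^2),\qquad\mu_\beta:=\frac{\lambda\beta}{\beta-p\tau_1}.
\]
(ii) Let $v=v_n\to\infty$ with $v/k\to0$ and $A_1(h)=o(\sqrt{v/k})$. Then
\begin{align*}
\log\PP\big(\gh-\gamma_1>\varepsilon_n\big)&\sim-v\qquad\text{if }\varepsilon_n\sim r_n(v),\\
\log\PP\big(\gh-\gamma_1<-\varepsilon_n\big)&\sim-v\qquad\text{if }\varepsilon_n\sim g_n(v).
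\end{align*}
(iii) If \eqref{K} holds and $A_1(h)=o(\sqrt{\ell_n/k})$, then
\[
\limsup_{n\to\infty}\frac{\gh-\gamma_1}{r_n(\ell_n)}=1\quad\text{and}\quad\liminf_{n\to\infty}\frac{\gh-\gamma_1}{g_n(\ell_n)}=-1\quad\text{a.s.}
\]
\end{theorem}

\noindent The scale $t_n$ becomes explicit under the mild condition
\begin{equation}\label{P}
(\log k)\sup_{z\ge h}\big|\PP(\delta_1=1\mid Z_1>z)-p\big|\to0.
\end{equation}
For $\beta>1/2$, let
\[
\rho_\beta:=\frac{(1+2\beta)^{1+2\beta}}{(2\beta)^\beta(2+2\beta)^{1+\beta}},\qquad v_n^\circ:=\Big(\frac{\sqrt2\,\sigma_\beta\rho_\beta}{c_\beta}\Big)^{2/(2\beta+1)}k^{(2\beta-1)/(2\beta+1)}.
\]

\begin{corollary}\label{cor}
Assume \eqref{RV} and \eqref{P}.

\noindent(i) For all $\beta,\varepsilon>0$, we have $-\log\PP(\gh-\gamma_1>\varepsilon)\sim(\varepsilon k^\beta/c_\beta)^{1/(1+\beta)}$.

\noindent(ii) Let $\beta>0$, and let $(k_n)$ be nondecreasing and satisfy \eqref{K}. Then $\gh\to\gamma_1$ a.s. if and only if $k_n/\ell_n^{1+1/\beta}\to\infty$.

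\noindent(iii) Under the assumptions of Theorem \ref{th2}(i), let $0\le x_n=o(\sqrt k)$ and let $\Phi$ be the standard normal distribution function. Then
\[
\log\PP\Big(\sqrt k\big(\gh-\gamma_1\big)>\mu_\beta+\sigma_\beta x_n\Big)\sim\log\big(1-\Phi(x_n)\big)
\]
if and only if $\limsup x_n^2/(2v_n^\circ)\le1$.

\noindent(iv) Under the assumptions of Theorem \ref{th2}(iii), let $(k_n)$ be nondecreasing. Then the classical law $\limsup(\gh-\gamma_1)/g_n(\ell_n)=1$ a.s. holds if and only if $\limsup\ell_n/v_n^\circ\le1$.
\end{corollary}

\noindent The excess of large positive errors can be removed at no asymptotic cost. Define the capped estimators
\[
\gt:=\ah^{\,2}\sum_{i=1}^k\frac{d_i}i\min\Big(P_i^{(\bullet)},\frac{2i}k\Big)L_i.
\]

\begin{theorem}\label{th3}
Assume \eqref{RV} and let $\beta>1$. For every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that $\PP(|\gt-\gamma_1|>\varepsilon)\le e^{-c(\varepsilon)k}$ for all large $n$. Under \eqref{K}, $\gt\to\gamma_1$ a.s. Moreover, Theorem \ref{th2} holds for $\gt$ with $r_n$ replaced by $g_n$.
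\end{theorem}

\begin{remark}
For $\beta>1$, Theorem \ref{th2}(i) is the limit law stated by Necir et al. (2025), whose proof uses $\sqrt k(\widehat p_k-p)=O_{\PP}(1)$. We compare $\widehat p_k$ with $p_n$ instead, and so need no rate for $p_n-p$. Their representation of the limit by Wiener processes is not revisited here. The main contribution is in Theorem \ref{th1}, in parts (ii) and (iii) of Theorem \ref{th2}, and in their consequences.
\end{remark}

\begin{remark}\label{remW}
The proofs use only that $a_n\to\beta/p$ and that $\ah=a_n+O(\sqrt{v/k})$ on the event of Proposition \ref{prop1}. They therefore apply with $\ah=a_n=1$ and $\beta=p$. In that case \eqref{est} gives the estimators of Worms and Worms (2014) and Meraghni et al. (2025). Theorem \ref{th1} covers these for every $0<p<1$, and Theorem \ref{th2} covers them for $p>1/2$.
\end{remark}

\section{\textbf{Examples}}\label{sec3}

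\noindent Suppose that $x^{1/\gamma_1}\overline F(x)$ and $x^{1/\gamma_2}\overline G(x)$ tend to positive limits with errors $O(x^{-\epsilon})$, for some $\epsilon>0$. This covers the Burr and Fr\'echet models simulated by Necir et al. (2025). Integrating $\int_z^\infty\overline G\,dF$ by parts, after inserting the expansion of $\overline G$, gives $\PP(\delta_1=1\mid Z_1>z)=p+O(z^{-\epsilon})$. So \eqref{P} holds whenever $k\le n^{1-\epsilon'}$ for some $\epsilon'>0$.

The table lists four exponents given by Corollary \ref{cor} and Remark \ref{remW}. Column (a) is the power of $k$ in $-\log\PP(\text{error}>\varepsilon)$. Column (b) is the power of $k$ at which the Gaussian range ends, in standard deviations. Columns (c) and (d) are the critical powers of $\log\log n$ for $k_n$, in strong consistency and in the classical law of the iterated logarithm. The values are rounded theoretical exponents.
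\[
\begin{array}{l|cccc}
&\text{(a)}&\text{(b)}&\text{(c)}&\text{(d)}\\\hline
\text{unweighted, }p=0.3&0.23&-&4.33&-\\
\text{unweighted, }p=0.7&0.41&0.08&2.43&6\\
\beta=1.01&0.50&0.17&1.99&2.96\\
\beta=1.5&0.60&0.25&1.67&2\\
\beta=2&0.67&0.30&1.50&1.67
\end{array}
\]
The recommended value $\beta=1.01$ nearly minimizes $\sigma_\beta^2$, but it has the shortest Gaussian range of the three weighted choices. After capping, Theorem \ref{th3} gives speed at least $k$ in (a) and the whole range $o(\sqrt k)$ in (b), and \eqref{K} suffices in (c) and (d).

\section{\textbf{Proofs}}\label{sec4}

\subsection{Notation and decomposition}

We write $\widehat\gamma$ for $\gh$ and $P_i$ for $P_i^{(\bullet)}$, $0\le i\le k$. The two versions are treated together.

The rv's $Y_i:=\overline H(Z_i)$ are uniform, and $Z_i=U_H(1/Y_i)$ a.s. Let $V_1<V_2<\cdots$ be the ordered values of $nY_1,\dots,nY_n$. For $d\in\{0,1\}$, put
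\[
Q_d(u):=\PP(Y_1\le u,\ \delta_1=d),\qquad\nu_d(s):=nQ_d(s/n),\qquad\pi_1:=p,\quad\pi_0:=q.
\]
Since $Q_0(u)+Q_1(u)=u$, the functions $Q_d$ and $\nu_d$ are nondecreasing and $1$-Lipschitz. Given $Z_1>z$, the pair $(X_1/z,C_1/z)$ converges in law to a pair of independent Pareto rv's as $z\to\infty$. Hence $Q_d(u)/u\to\pi_d$ as $u\to0$. Note that $p_n=\nu_1(k)/k$.

From $\PP(Z_1\in dz,\delta_1=1)=\overline G(z)\,dF(z)$ we get
\[
\Lambda(s,s'):=\log\frac{\overline F(U_H(n/s'))}{\overline F(U_H(n/s))}=\int_s^{s'}\frac{d\nu_1(u)}u,\qquad w_n(s)=e^{-a_n\Lambda(s,k)}.
\]
Integration by parts and Potter's bounds, respectively, give
\begin{equation}\label{potter}
\begin{aligned}
\Lambda(s,s')&=(p+o(1))\log(s'/s)+o(1),\\
\log\frac{U_H(n/s)}{U_H(n/s')}&=(\gamma+o(1))\log(s'/s)+o(1),
\end{aligned}
\end{equation}
uniformly over $0<s\le s'\le2k$. In particular, $t_n(v')\sim t_n(v)$ when $v'\sim v$.

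\medskip\noindent\emph{A reference sample.} We couple the data with a sample in which the censoring indicators are independent of the observations. The coupling is a variant of the uniform representation of Deheuvels and Einmahl (1996). Let $W_i:=Q_1(Y_i)$ if $\delta_i=1$, and $W_i:=1-Q_0(Y_i)$ otherwise. These rv's are iid uniform. Put
\[
(Y_i^*,\delta_i^*):=(W_i/p,\,1)\ \text{ if }W_i\le p,\qquad(Y_i^*,\delta_i^*):=((1-W_i)/q,\,0)\ \text{ otherwise}.
\]
Then $Y_i^*$ is uniform and independent of the Bernoulli$(p)$ rv $\delta_i^*$. When $\min(Y_i,Y_i^*)$ is small enough, we have $\delta_i^*=\delta_i$ and $Y_i^*=Q_{\delta_i}(Y_i)/\pi_{\delta_i}$. Therefore
\begin{equation}\label{couple}
\delta_i^*=\delta_i\quad\text{and}\quad Y_i^*/Y_i\to1,\qquad\text{as }\min(Y_i,Y_i^*)\to0.
\end{equation}

To treat probabilities and almost sure limits at once, we consider a sequence of quadruples $(\nb,\kb,v,\mathcal N)$, whose running index is suppressed. We require $\kb/\nb\to0$ and $v/\kb\to0$, with either $v\equiv1$ or $v\to\infty$. The set $\mathcal N$ consists of sample sizes such that $n/\nb\to1$ and $k_n/\kb\to1$ uniformly over $n\in\mathcal N$. For statements about probabilities, simply take $\nb=n$, $\kb=k$ and $\mathcal N=\{n\}$.

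Let $V_1^*<V_2^*<\cdots$ be the ordered values of $\nb Y_i^*$, $i\le\nb$, with concomitants $d_j^*$. Put $E_j^*:=j\log(V_{j+1}^*/V_j^*)$. By R\'enyi's representation, the $E_j^*$ are iid standard exponential and independent of the $d_j^*$, which are iid Bernoulli$(p)$. Define
\begin{align*}
\alpha_d(s)&:=\#\{i\le n:nY_i\le s,\ \delta_i=d\}-\nu_d(s),&\alpha&:=\alpha_0+\alpha_1,\\
\alpha_d^*(s)&:=\#\{i\le\nb:\nb Y_i^*\le s,\ \delta_i^*=d\}-\pi_ds,&\alpha^*&:=\alpha_0^*+\alpha_1^*.
\end{align*}

\noindent\emph{Two settings.} Setting I consists of \eqref{RV} and $\beta>0$. Setting II adds \eqref{SO} and $\beta>1/2$. Fix $0<b<\min(\beta,1)$ and $0<\omega\le1/4$. In Setting I put $c:=1/4$. In Setting II choose $b-\omega>1/2$ and put $c:=\min(1/4,\,b-\omega-1/2)$.

\medskip\noindent\emph{The decomposition.} Fix a large $M$, and let $m:=\lfloor Mv\rfloor$ and $m_0:=\lfloor v/M\rfloor$. Write $\widehat\gamma=B+T$, where
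\[
T:=\ah^{\,2}\sum_{i\le m}\frac{d_i}iP_i\,(L_i-L_{m+1})\ge0.
\]
The terms $B$ and $T$ will be approximated by means of
\begin{gather*}
\xi:=\sqrt{\frac{2\beta-1}{2p\kb v}}\sum_{\kb/M<j\le\kb}\Big(\frac j{\kb}\Big)^{\beta-1}(pE_j^*-d_j^*),\\
\eta:=\frac1v\sum_{i\le m}\frac1i\log\frac{V_{m+1}^*}{V_i^*},\qquad\zeta:=M\exp\Big(-\frac1p\sum_{m_0<j\le m}\frac{d_j^*}j\Big).
\end{gather*}
These three rv's are eventually independent, since they involve disjoint sets of the $E_j^*$ and $d_j^*$. We abbreviate $t_n(v)$, $g_n(v)$, $r_n(v)$ to $t$, $g$, $r$. In Setting I we put $g=\xi=0$, so that $r=t$. Let
\[
\mathcal I:=\xi^2+\eta+\kappa\zeta,\qquad\chi(x):=\frac{(1+\beta)^{1+\beta}}{\beta^\beta}\,x\,(\kappa\zeta)^\beta.
\]
For $y>0$ and $0\le\theta\le1$, let $\mathcal E^+(\theta)$ be the event that
\begin{gather*}
\xi\ge\sqrt{y(1-\theta)},\qquad E_1^*\ge1+\frac{vy\theta}{1+\beta},\qquad\kappa\zeta\ge\frac{\beta y\theta}{1+\beta},\\
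d_1^*=1,\qquad d_2^*=\dots=d_{m_0}^*=0.
\end{gather*}
Let $\mathcal E^-:=\{\xi\le-\sqrt y,\ d_1^*=\dots=d_{m_0}^*=0\}$. In Setting I only $\mathcal E^+(1)$ is used. Finally, consider the condition
\begin{equation}\label{top}
\text{the }m+1\text{ largest of }Z_1,\dots,Z_n\text{ have indices at most }\nb,
\end{equation}
which is automatic when $n\le\nb$.

\medskip\noindent\emph{Conventions.} Proposition \ref{prop1} provides, for each $K\ge3$, an event $\mathcal G$ with $\PP(\mathcal G^c)\le e^{-Kv}$. On $\mathcal G$, every $O$ and $o$ is a deterministic bound, uniform over $n\in\mathcal N$. Limits are taken with $K$ and $M$ fixed, and $M$ large compared with $K$. Constants in $O$ may depend on $K$, but they depend on $M$ only if we write $O_M$. The symbol $\epsilon_M$ stands for a quantity $O(M^{-c})+o(1)$.

\medskip\noindent\emph{Pathwise bounds.} Let $v\to\infty$ and $0<y<2$. Suppose that $\liminf t>0$ in Setting I, and that $A_1(h)=o(g)$ in Setting II. We work on $\mathcal G$ under \eqref{top}.

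The weighted arithmetic-geometric mean inequality gives $\chi(\eta)\le(\eta+\kappa\zeta)^{1+\beta}$. So on $\{\mathcal I\le y\}$ we have $\xi\le\sqrt{y(1-\theta)}$ and $\chi(\eta)\le(y\theta)^{1+\beta}$, with $\theta=(\eta+\kappa\zeta)/y$. On $\mathcal E^+(\theta)$ we have $\chi(E_1^*/v)\ge(y\theta)^{1+\beta}$. Since $\max(g,t)\le r$, Propositions \ref{prop2} and \ref{prop3} yield
\begin{align}
\widehat\gamma-\gamma_1&\le r\big\{\max(y^{1/2},y^{1+\beta})+\epsilon_M\big\}&&\text{on }\{\mathcal I\le y\},\label{up}\\
\widehat\gamma-\gamma_1&\ge r\big\{\min(y^{1/2},y^{1+\beta})-\epsilon_M\big\}&&\text{on }\mathcal E^+(\theta_n),\text{ if }n\ge\nb.\label{low}
\end{align}
Here $\theta_n$ is a maximizer in \eqref{r}, equal to $1$ in Setting I.

\subsection{Proof of Theorem \ref{th1}}

Take $K=3$.

\emph{Part (i).} Take $\mathcal N=\{n\}$. For $y<1$ and $M$ large, \eqref{up} and Proposition \ref{prop4} give
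\[
\PP(\widehat\gamma-\gamma_1>\varepsilon_n)\le e^{-3v}+\PP(\mathcal I>y)\le e^{-3v}+e^{-(y-\epsilon)v}
\]
eventually, with $\epsilon>0$ as small as we please. For $1<y<2$ and $M$ large, \eqref{low} gives in the same way
\[
\PP(\widehat\gamma-\gamma_1>\varepsilon_n)\ge\PP(\mathcal E^+(\theta_n))-e^{-3v}\ge e^{-(y+\epsilon)v}-e^{-3v}.
\]
Letting $y\to1$ and $\epsilon\to0$ proves the first assertion. By \eqref{potter}, $t_n(k^x)$ tends to $0$ for $0<x<\beta/(1+\beta)$ and to $\infty$ for $\beta/(1+\beta)<x<1$. Hence $t_n^{-1}(\varepsilon)=k^{\beta/(1+\beta)+o(1)}$, and this is an admissible choice of $v$.

For the lower tail, suppose that $u_n:=-\log\PP(\widehat\gamma-\gamma_1<-\varepsilon)$ is $o(k)$ along a subsequence. Take $v=\max(\sqrt k,u_n)$ along it. On $\mathcal G$ we have $\widehat\gamma\ge B=\gamma_1+o(1)$. Thus $e^{-v}\le e^{-u_n}\le e^{-3v}$ eventually, which is impossible.

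\emph{Part (ii), upper bound.} At stage $j$, take
\[
\nb=\nb_j:=\lceil e^{j/\log j}\rceil,\qquad\mathcal N=\{n:\nb_{j-1}<n\le\nb_j\},\qquad\kb=k_{\nb},\qquad v=\ell_{\nb}.
\]
This is admissible by \eqref{K}, and \eqref{top} is automatic. Moreover, $v\sim\log j$, and $v\sim\ell_n$ uniformly over $\mathcal N$. For $1<y<2$ and $M$ large, $\PP(\mathcal G^c)+\PP(\mathcal I>y)$ is summable in $j$. So a.s. $\mathcal G\cap\{\mathcal I\le y\}$ occurs at all late stages.

It follows that $B\to\gamma_1$, and hence $\liminf\widehat\gamma\ge\gamma_1$ a.s. Equality holds because $\widehat\gamma\to\gamma_1$ in probability, by part (i). If $t_\infty=0$, then $T=O(t)\to0$ by Proposition \ref{prop3}(ii), and the proof is complete. Otherwise we use \eqref{up} and let $M\to\infty$ and $y\downarrow1$ along sequences, which gives
\[
\limsup\,(\widehat\gamma-\gamma_1)/r\le1\quad\text{a.s.}
\]

\emph{Part (ii), lower bound.} Let $n_j:=j^{3j}$, so that $n_{j-1}/n_j\le j^{-3}$. At stage $j$, take
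\[
\mathcal N=\{n_j\},\qquad\nb=n_j-n_{j-1},\qquad\kb=k_{n_j},\qquad v=\ell_{n_j}\sim\log j.
\]
List the first $n_j$ observations in reverse order. This does not change $\widehat\gamma$, and the reference sample is now built from the observations numbered $n_{j-1}+1,\dots,n_j$. The events $\mathcal E^+(\theta_{n_j})$ are therefore independent.

By exchangeability, \eqref{top} fails with probability at most $(m+1)j^{-3}$. This and $\PP(\mathcal G^c)$ are summable, so a.s. $\mathcal G$ and \eqref{top} hold at all late stages. For $y<1$ and $M$ large, Proposition \ref{prop4} gives $\PP(\mathcal E^+(\theta_{n_j}))\ge j^{-y'}$ eventually, for some $y'<1$. By the second Borel-Cantelli lemma, these events occur infinitely often. Now use \eqref{low} and let $M\to\infty$ and $y\uparrow1$. We obtain $\limsup(\widehat\gamma-\gamma_1)/r\ge1$ a.s. Since $r=t\to t_\infty$, the result follows.\qed

\subsection{Proof of Theorem \ref{th2}}

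For part (i), take $v\equiv1$ and $\mathcal N=\{n\}$. Proposition \ref{prop3}(i) gives $T=O_M(k^{-b})=o(k^{-1/2})$. By Proposition \ref{prop2}, with probability at least $1-e^{-K}$,
\[
\sqrt k(\widehat\gamma-\gamma_1)=\sqrt2\,\sigma_\beta\,\xi+\mu_\beta+\epsilon_M.
\]
We have $\mathbf{Var}(pE_j^*-d_j^*)=p^2+pq=p$. Lindeberg's theorem then shows that $\sqrt2\,\xi$ converges in law to $\mathcal N(0,1-M^{1-2\beta})$. Let $n\to\infty$, then $M\to\infty$, and then $K\to\infty$.

The upper-tail assertions in (ii) and (iii) were proved in the preceding subsection. Indeed, those arguments use only \eqref{up}, \eqref{low} and Proposition \ref{prop4}, all of which hold in Setting II.

For the lower tail, we work on $\mathcal G$ under \eqref{top}. We always have $T\ge0$. On $\mathcal E^-$, Proposition \ref{prop3}(iii) gives $T=O_M((v/k)^b)=o(g)$. By Proposition \ref{prop2},
\begin{align*}
\widehat\gamma-\gamma_1&\ge-g(\sqrt y+\epsilon_M)\quad\text{on }\{\mathcal I\le y\},\\
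\widehat\gamma-\gamma_1&\le-g(\sqrt y-\epsilon_M)\quad\text{on }\mathcal E^-.
\end{align*}
Using these two bounds in place of \eqref{up} and \eqref{low}, the same arguments give the remaining assertions.\qed

\subsection{Proof of Corollary \ref{cor}}

Integration by parts gives
\[
\Lambda(s,k)=\frac{\nu_1(k)}k-\frac{\nu_1(s)}s+\int_s^k\frac{\nu_1(u)}{u^2}\,du.
\]
Under \eqref{P}, $\nu_1(u)/u=p+o(1/\log k)$ uniformly over $u\le k$. Hence $w_n(v)\sim(v/k)^\beta$ uniformly over $1\le v\le k$. Consequently,
\begin{equation}\label{ratio}
t_n(v)\sim c_\beta v^{1+\beta}k^{-\beta}\quad\text{and, for }\beta>1/2,\quad\frac{t_n(v)}{g_n(v)}\sim\rho_\beta\Big(\frac v{v_n^\circ}\Big)^{\beta+1/2}.
\end{equation}
Part (i) and the sufficiency in (ii) now follow from Theorem \ref{th1}.

The ratio $r_n/g_n$ is a continuous nondecreasing function of $t_n/g_n$. It equals $1$ if and only if $t_n/g_n$ is at most
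\[
\inf_{0<\theta\le1}\frac{1-\sqrt{1-\theta}}{\theta^{1+\beta}}=\inf_{0\le u<1}\frac1{(1-u)^\beta(1+u)^{1+\beta}}=\rho_\beta,
\]
where the last infimum is attained at $u=1/(1+2\beta)$. With \eqref{ratio} and Theorem \ref{th2}(iii), this gives the sufficiency in (iv).

For (iii), we may pass to subsequences. The case of bounded $x_n$ is covered by Theorem \ref{th2}(i). If $x_n\to\infty$, take $v=x_n^2/2$, so that $\log(1-\Phi(x_n))\sim-v$ and the threshold for $\widehat\gamma-\gamma_1$ is equivalent to $g_n(v)$. If $\limsup v/v_n^\circ\le1$, then $r_n(v)\sim g_n(v)$ and Theorem \ref{th2}(ii) applies. Otherwise $r_n(v)\ge(1+\epsilon)g_n(v)$ along a subsequence, for some $\epsilon>0$. By \eqref{ratio}, $r_n(yv)\ge(1+\epsilon/2)g_n(v)$ eventually, for some $y<1$. The probability is then at least $e^{-(y+o(1))v}$, and the equivalence fails.

It remains to prove the necessity in (ii) and (iv). If the stated condition fails, there are $\epsilon>0$ and infinitely many $N$ such that $t_N(\ell_N)\ge2\epsilon$, respectively $t_N(\ell_N)/g_N(\ell_N)\ge\rho_\beta+2\epsilon$. The sequence $(k_n)$ is nondecreasing, and $\ell_n\sim\ell_N$ on $[\sqrt N,N]$. By \eqref{ratio}, the same inequality holds on this whole interval with $\epsilon$ in place of $2\epsilon$, once $N$ is large.

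If $n_i\le N<n_{i+1}$, the interval contains every $n_j$ with $2i/3\le j\le i$. So $\sum j^{-y'}$ diverges over the indices $j$ obtained in this way, for every $y'<1$. The lower-bound argument in the proof of Theorem \ref{th1}(ii) can thus be run along these indices. It gives $\limsup\widehat\gamma\ge\gamma_1+\epsilon$, respectively $\limsup(\widehat\gamma-\gamma_1)/g_n(\ell_n)>1$, a.s.\qed

\subsection{Proof of Theorem \ref{th3}}

We work on $\mathcal G$ under \eqref{top}. Since $\beta>1$, \eqref{potter} and \eqref{weights} give
\[
P_i\le(1+\epsilon_M)\,i/k\le2i/k,\qquad m\le i\le k.
\]
So the cap does not affect the terms with $i>m$. By \eqref{Bsum}, these terms sum to $B+O((m/k)^b)$.

By \eqref{Ltop}, \eqref{power} and (G4), the other terms contribute at most
\[
\frac{2\ah^{\,2}}k\sum_{i\le m}L_i=O\Big(\frac mk\log\frac km+\frac1k\sum_{j\le m}E_j^*\Big)=O\big((m/k)^b\big).
\]
Thus $\gt=B+O((m/k)^b)$. In Setting I this equals $\gamma_1+o(1)$. The exponential bound then follows by the subsequence argument used for the lower tail in Theorem \ref{th1}(i). Strong consistency follows by the blocking argument of Theorem \ref{th1}(ii). In Setting II the remainder is $o(g)$, so the proof of Theorem \ref{th2} applies with $T=t=0$ and $\theta_n=0$.\qed

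\bigskip\noindent\textbf{Conclusion}\smallskip

\begin{itemize}
\item For every $\beta>0$ and $0<p<1$, the weighted estimators have a stretched-exponential upper tail, with an explicit rate.
\item For $\beta>1/2$, the scale $r_n$ in \eqref{r} governs both the upper deviations and the upper almost sure fluctuations. Their lower counterparts are Gaussian.
\item For $\beta>1$, capping the weights restores exponential concentration and the Gaussian behavior in both directions.
\item The deviation results are on the logarithmic scale. For $\beta\le1/2$ they cover only errors bounded away from zero.
\end{itemize}

\section{\textbf{Appendix A}}\label{appA}

\noindent For $v\le s\le2k$, let $\phi(s):=\sqrt{v/s}\,\min(s/v,k/s)^\omega$. The function $s^{3/4}\phi(s)$ is nondecreasing, $s\phi(s)\ge1$, and
\begin{equation}\label{phi}
\phi(s)\le(v/s)^{1/4},\qquad\phi(s)\le\sqrt{v/k}\,(k/s)^{1/2+\omega}.
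\end{equation}

\begin{proposition}\label{prop1}
For every $K\ge3$ there are events $\mathcal G$, not depending on $M$, such that $\PP(\mathcal G^c)\le e^{-Kv}$ eventually. On $\mathcal G$, the following hold uniformly over $n\in\mathcal N$ and $d\in\{0,1\}$.

\noindent(G1) $|\alpha_d(s)|+|\alpha_d^*(s)|=O(s\phi(s))$ for $v\le s\le2k$.

\noindent(G2) Both $\alpha_d(s)-\alpha_d^*(s')$ and $\alpha_d^*(s)-\alpha_d^*(s')$ are $o(\sqrt{kv})$ when $s,s'\le2k$ and $s-s'=o(k)$.

\noindent(G3) If $v\to\infty$, then $\alpha_d(s)-\alpha_d^*(s')=o(v)$ when $s,s'=O_M(v)$ and $s-s'=o(v)$.

\noindent(G4) $\sum_{j\le i}E_j^*=O(i)$ for $v\le i\le\kb$.
\end{proposition}

\begin{proof}
Let $\mathbb U_l(u):=\sum_{i\le l}(\mathbb I_{\{W_i\le u\}}-u)$ and $\psi(x):=(1+x)\log(1+x)-x$. For $u_0\le1/2$ and $\sigma\ge l_0u_0$, we have
\begin{equation}\label{max}
\PP\Big(\max_{l\le l_0}\sup_{u\le u_0}|\mathbb U_l(u)|>6z\Big)\le6\exp\{-\sigma\psi(z/\sigma)\}.
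\end{equation}
Indeed, $\mathbb U_l(u)/(1-u)$ is a martingale in $u$. Doob's inequality and Bennett's exponential moment bound give $\PP(\sup_{u\le u_0}|\mathbb U_l(u)|>2z)\le2e^{-\sigma\psi(z/\sigma)}$. The inequality of Etemadi (1985) states that partial sums of independent random vectors satisfy $\PP(\max_l\|S_l\|>3x)\le3\max_l\PP(\|S_l\|>x)$. Together these prove \eqref{max}. The same bound holds for increments over any interval of length $u_0$, and for any block of $l_0$ consecutive indices. Recall also that
\[
\sigma\psi(z/\sigma)\ge\frac{z^2}{2\sigma+z}\quad\text{and}\quad\sigma\psi(z/\sigma)\ge z\log\frac z{e\sigma}.
\]

Put
\[
\Sigma_{n,d}(x):=\sum_{i\le n}\big(\mathbb I_{\{\nb Y_i^*\le x,\ \delta_i^*=d\}}-\pi_dx/\nb\big).
\]
For $x\le\nb$, this is $\mathbb U_n(\pi_dx/\nb)$, with $W_i$ replaced by $1-W_i$ when $d=0$. Clearly $\alpha_d^*=\Sigma_{\nb,d}$. A.s., no $Y_i$ with $\delta_i=d$ lies in an interval on which $Q_d$ is constant. Hence, eventually,
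\[
\alpha_d(s)=\Sigma_{n,d}\big(\nb Q_d(s/n)/\pi_d\big)=\Sigma_{n,d}\big(s(1+o(1))\big),\qquad s\le2k.
\]
It therefore suffices to control the processes $\Sigma_{n,d}$.

For (G1), let $j_0:=\lceil\log_2(5\kb/v)\rceil$. For $0\le j\le j_0$, apply \eqref{max} to $n\le2\nb$ and $x\le2^jv$, with
\[
\sigma=2^{j+1}v,\qquad z=K'v\,2^{j/2+\omega\min(j,\,j_0-j)}\le K'2^jv.
\]
The exceptional probability is at most $6\exp\{-K'^2v\,4^{\omega\min(j,\,j_0-j)}/(4+K')\}$. The sum over $j$ and $d$ is at most $e^{-Kv}/4$ if the constant $K'$ is large. This gives (G1).

For (G2), fix an integer $l\ge1$ and let $z=\sqrt{\kb v}/l$. Cover $[0,5\kb]$ by intervals of length $\varrho_l\kb$. Let $\mathcal B_l$ be the event that, for some $d$, one of the following occurs:
\begin{itemize}
\item the oscillation of $\Sigma_{\nb,d}$ on one of these intervals exceeds $12z$;
\item $\sup_{x\le5\kb}|\Sigma_{n,d}(x)-\Sigma_{\nb,d}(x)|>6z$ for some $n\in\mathcal N$.
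\end{itemize}
Since $|n-\nb|=o(\nb)$, we may eventually use \eqref{max} with $\sigma=\varrho_l\kb$ in both cases. As $z=o(\kb)$, we get
\[
\PP(\mathcal B_l)=O(1/\varrho_l)\exp\{-v/(3\varrho_ll^2)\}.
\]
For $\varrho_l$ small enough, this is at most $2^{-l}e^{-Kv}/4$ from some stage on. At each stage, exclude from $\mathcal G$ those $\mathcal B_l$ for which this bound already holds. The excluded probability is at most $e^{-Kv}/4$, and every fixed $l$ is eventually included. This gives (G2).

For (G3), repeat this argument on $[0,lv]$, with intervals of length $\varrho_lv$, $\sigma=\varrho_lv$ and $z=v/l$. The bound is now
\[
O(l/\varrho_l)\exp\Big\{-\frac vl\log\frac1{e\varrho_ll}\Big\}.
\]
For small $\varrho_l$ it is eventually at most $2^{-l}e^{-Kv}/4$, because $v\to\infty$.

Finally, $\PP(\sum_{j\le i}E_j^*>K'i)\le(2e^{-K'/2})^i$. The sum over $i\ge v$ is at most $e^{-Kv}/4$ for large $K'$. This gives (G4).
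\end{proof}

\begin{proposition}\label{prop2}
On $\mathcal G$, we have $\ah=a_n+O(\sqrt{v/k})$ and
\begin{equation}\label{weights}
P_j=w_n(j)\exp\big\{O\big((v/j)^{1/4}\big)\big\},\qquad m\le j\le k.
\end{equation}
In Setting I, $B=\gamma_1+o(1)$. In Setting II,
\[
B-\gamma_1=g\,(\xi+\epsilon_M)+\Big(\frac\beta{\beta-p\tau_1}+o(1)\Big)A_1(h).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: order statistics and weights.} The number of $V_i$ in $[0,s]$ is $s+\alpha(s)$. For large $M$, (G1) and \eqref{phi} give $|\alpha(s)|\le s/4$ on $[m/2,2k]$. Hence, for $m\le j\le k+1$,
\begin{equation}\label{V}
j/2\le V_j\le3j/2,\qquad V_j-j=-\alpha(V_j)=O(j\phi(j)).
\end{equation}
The same holds for $V_j^*$, $m\le j\le\kb+1$. Since $\nu_1$ is $1$-Lipschitz,
\[
k\widehat p_k=\nu_1(V_k)+\alpha_1(V_k)=\nu_1(k)+O(\sqrt{kv}).
\]
This proves the assertion on $\ah$.

Put $\Lambda_i:=\Lambda(V_i,V_{k+1})$, $e_i:=i(\Lambda_i-\Lambda_{i+1})$ and $S_j:=\sum_{m<i\le j}(e_i-d_i)$. On $[V_i,V_{i+1})$ we have $s+\alpha(s)=i$, so
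\[
e_i=\int_{V_i}^{V_{i+1}}\Big(1+\frac{\alpha(s)}s\Big)d\nu_1(s).
\]
Also, $\sum_{i\le j}d_i=\nu_1(V_{j+1})+\alpha_1(V_{j+1})-d_{j+1}$. It follows that
\begin{equation}\label{S}
S_j=\int_{V_{m+1}}^{V_{j+1}}\frac{\alpha(s)}s\,d\nu_1(s)-\alpha_1(V_{j+1})+\alpha_1(V_{m+1})+O(1).
\end{equation}
By (G1) and the monotonicity of $s^{3/4}\phi(s)$, we get $S_j=O(j\phi(j))$. Summation by parts, \eqref{phi} and \eqref{V} then give
\[
\sum_{j<i\le k}\frac{d_i}i=\Lambda_{j+1}+O\big((v/j)^{1/4}\big)=\Lambda(j,k)+O\big((v/j)^{1/4}\big).
\]
For both versions, $-\log P_j=\ah\sum_{j<i\le k}d_i/i+O(1/j)$. Moreover,
\[
(\ah-a_n)\Lambda(j,k)=O\big(\sqrt{v/k}\,\log(k/j)\big)=O\big(\sqrt{v/j}\big).
\]
This proves \eqref{weights}. Combining it with \eqref{potter} and \eqref{V}, we obtain
\begin{equation}\label{power}
L_j+\Lambda_j=O(\log(ek/j)),\qquad P_j(1+L_j+\Lambda_j)=O\big((j/k)^b\big)
\end{equation}
for $m\le j\le k$.

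\emph{Step 2: linearization.} For both versions,
\[
P_i-P_{i-1}=d_iP_i\big(\ah/i+O(i^{-2})\big),\qquad P_i-P_{i-1}\ge d_iP_i\big(1-e^{-\ah/i}\big).
\]
The second relation gives $\sum_{i\le m}d_iP_i/i=O(P_m)$ by telescoping. Using \eqref{power} and $\sum_{i>m}i^{-2}(i/k)^b=O((m/k)^b)$, we get
\begin{equation}\label{Bsum}
\begin{aligned}
B&=\ah^{\,2}\sum_{m<i\le k}\frac{d_i}iP_iL_i+O\big((m/k)^b\big)\\
&=\ah\sum_{m<i\le k}(P_i-P_{i-1})L_i+O\big((m/k)^b\big).
\end{aligned}
\end{equation}
Let $f_i:=P_i/i$ and $R_i:=L_i-\gamma_1\Lambda_i$. Since $\Lambda_{k+1}=0$ and $P_k=1$,
\begin{gather*}
\sum_{m<i\le k}(P_i-P_{i-1})\Lambda_i=\sum_{m<i\le k}f_ie_i-P_m\Lambda_{m+1},\\
\ah\sum_{m<i\le k}f_id_i=1+O\big((m/k)^b\big).
\end{gather*}
Therefore
\begin{equation}\label{lin}
B-\gamma_1=\gamma_1\ah\sum_{m<i\le k}f_i(e_i-d_i)+\ah\sum_{m<i\le k}(P_i-P_{i-1})R_i+O\big((m/k)^b\big).
\end{equation}
The remainder is $o(1)$, and it is $o(g)$ in Setting II.

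\emph{Step 3: the bias.} We have $P_i-P_{i-1}=O(i^{-1}(i/k)^b)$. By \eqref{potter} and $\gamma=p\gamma_1$, we have $R_i=o(1)\log(ek/i)$. So the second sum in \eqref{lin} is $o(1)$.

In Setting II, let $\mathcal L(z):=\log z+\gamma_1\log\overline F(z)$, so that $R_i=\mathcal L(Z_{n-i+1:n})-\mathcal L(Z_{n-k:n})$. By \eqref{SO},
\[
\frac{\mathcal L(zx)-\mathcal L(z)}{A_1(z)}\to\frac{x^{\tau_1/\gamma_1}-1}{\tau_1},\qquad z\to\infty.
\]
The convergence is locally uniform, and for every $\epsilon>0$ the left-hand side is $O(x^\epsilon)$ uniformly over $x\ge1$ and large $z$ (de Haan and Ferreira, 2006, Theorem B.2.18). By \eqref{V}, $Z_{n-k:n}/h\to1$. Hence $R_i=O(|A_1(h)|(k/i)^{b/2})$ for $m<i\le k$. Moreover, locally uniformly over $0<x\le1$,
\[
P_{\lfloor kx\rfloor}\to x^\beta,\qquad\frac{R_{\lfloor kx\rfloor}}{A_1(h)}\to\frac{x^{-p\tau_1}-1}{\tau_1}.
\]
So the second term in \eqref{lin}, divided by $A_1(h)$, tends to
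\[
\frac\beta p\int_0^1\frac{x^{-p\tau_1}-1}{\tau_1}\,d(x^\beta)=\frac\beta{\beta-p\tau_1}.
\]

\emph{Step 4: the stochastic term.} We have $f_i=O(i^{-1}(i/k)^b)$ and $f_i-f_{i-1}=O(i^{-2}(i/k)^b)$. Summation by parts gives
\[
\sum_{m<i\le j}f_i(e_i-d_i)=O\Big((j/k)^b\phi(j)+\sum_{m<i\le j}i^{-1}(i/k)^b\phi(i)\Big).
\]
For $j=k$, this is $O((v/k)^{b/4})=o(1)$, because $\phi(i)\le(v/i)^{b/4}$. This completes Setting I. In Setting II, for $j=\lfloor k/M\rfloor$, it is $O(M^{-c}\sqrt{v/k})$ by the second bound in \eqref{phi}.

It remains to treat $k/M<i\le k$. We use the following fact on a compact interval. If the functions $\varphi_n$ are uniformly bounded and asymptotically equicontinuous, and if $D_n\to0$ uniformly with uniformly bounded variation, then $\int\varphi_n\,dD_n\to0$ uniformly over subintervals. To see this, approximate $\varphi_n$ by step functions on a fixed fine grid.

For $1/M\le x\le1$, put
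\[
\mathcal S(x):=\frac1{\sqrt{kv}}\Big\{p\int_{k/M}^{kx}\frac{\alpha^*(s)}s\,ds-\alpha_1^*(kx)+\alpha_1^*(k/M)\Big\}.
\]
By (G1) and (G2), both $\mathcal S(x)$ and $\alpha^*(kx)/\sqrt{kv}$ are $O_M(1)$ and asymptotically equicontinuous. Use \eqref{S}, \eqref{V}, (G2), and the above fact with $D_n(x)=\nu_1(kx)/k-px$. We obtain, uniformly in $x$,
\[
S_{\lfloor kx\rfloor}-S_{\lfloor k/M\rfloor}=\sqrt{kv}\,\big(\mathcal S(x)+o(1)\big).
\]
Next sum by parts, and use the fact again with $D_n(x)=kf_{\lfloor kx\rfloor}-x^{\beta-1}$. This yields
\[
\sum_{k/M<i\le k}f_i(e_i-d_i)=\sqrt{\frac vk}\,\Big\{\mathcal S(1)-\int_{1/M}^1\mathcal S(x)\,d(x^{\beta-1})+o(1)\Big\}.
\]
The same computation applies to the reference sample. There $\nu_1(s)$ is replaced by $ps$, $e_i$ by $pE_i^*$, $k$ by $\kb$, and $f_i$ by $\kb^{-1}(i/\kb)^{\beta-1}$. By (G2) it leads to the same right-hand side, which is $O_M(\sqrt{v/k})$. Since $\ah\to\beta/p$, we conclude that
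\[
\gamma_1\ah\sum_{k/M<i\le k}f_i(e_i-d_i)=g\,(\xi+o(1)).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop3}
On $\mathcal G$ and under \eqref{top}, the following hold.

\noindent(i) If $v\equiv1$, then $T=O_M(k^{-b})$.

\noindent(ii) If $v\to\infty$, then $T\le t\{(1+\epsilon_M)\chi(\eta)+o(1)\}$.

\noindent(iii) If $v\to\infty$ and $d_1^*=\dots=d_{m_0}^*=0$, then $T=O_M((v/k)^b)$.

\noindent(iv) If $v\to\infty$, $n\ge\nb$, $E_1^*\ge1$, $d_1^*=1$ and $d_2^*=\dots=d_{m_0}^*=0$, then
\[
T\ge t\{(1-\epsilon_M)\chi(E_1^*/v)-o(1)\}.
\]
\end{proposition}

\begin{proof}
By \eqref{top} and \eqref{couple}, the observations corresponding to $V_1,\dots,V_{m+1}$ enter the reference sample. They keep their indicators, and their values change by factors $1+o(1)$. Hence $V_i\ge(1-o(1))V_i^*$ for $i\le m+1$. By \eqref{V}, $V_{m+1}\le3V_{m+1}^*$. Then \eqref{potter} and (G4) give, for $i\le m$,
\begin{equation}\label{Ltop}
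\begin{gathered}
L_i-L_{m+1}\le(\gamma+o(1))\Delta_i+O(1),\\
\Delta_i:=\log\frac{V_{m+1}^*}{V_i^*}=\sum_{j=i}^m\frac{E_j^*}j=O(m/i).
\end{gathered}
\end{equation}
Since $P_i\le P_m=O((m/k)^b)$, this proves (i).

Now let $v\to\infty$. By \eqref{Ltop},
\begin{equation}\label{mid}
\text{the terms of }T\text{ with }m_0/2<i\le m\text{ sum to }O_M(P_m)=O_M(w_n(v)).
\end{equation}
Apply (G3) with $s=V_j$, and with $s'$ the starred value of the same observation. Uniformly over $j\le m$, we find that
\begin{equation}\label{rank}
\begin{gathered}
\text{the observation of rank }j\text{ has rank }j+o(v)\text{ among the }V_i^*,\\
\sum_{i\le j}d_i=\sum_{i\le j}d_i^*+o(v).
\end{gathered}
\end{equation}
Under the assumption of (iii), \eqref{rank} forces $d_i=0$ for $i\le m_0/2$. So (iii) follows from \eqref{mid}.

By \eqref{rank} and summation by parts, $\sum_{m_0<j\le m}(d_j-d_j^*)/j=o(1)$. Hence $P_{m_0}/P_m=(1+o(1))(\zeta/M)^\beta$. By \eqref{weights} and \eqref{potter}, $P_m=(1+\epsilon_M)M^\beta w_n(v)$. Thus
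\begin{equation}\label{Pm0}
P_{m_0}=(1+\epsilon_M)\,w_n(v)\,\zeta^\beta.
\end{equation}
We also have $\ah^{\,2}\gamma\to\gamma_1\beta^2/p$, and the definition of $c_\beta$ gives
\[
t\,\chi(x)=\frac{\gamma_1\beta^2}p\,v\,w_n(v)\,x\,\zeta^\beta.
\]
For $i\le m_0$, use $P_i\le P_{m_0}$ and \eqref{Ltop}. The corresponding terms of $T$ sum to at most
\[
\ah^{\,2}P_{m_0}\big\{(\gamma+o(1))\,v\eta+O(\log m)\big\}.
\]
Together with \eqref{mid}, \eqref{Pm0} and $\zeta\le M$, this proves (ii).

For (iv), the observation with starred value $V_1^*$ is among the first $n$, because $n\ge\nb$. By \eqref{couple} it is uncensored, and its unstarred value is $(1+o(1))V_1^*$. On the other hand,
\[
V_2\ge(1-o(1))V_2^*\ge(1-o(1))\,e\,V_1^*.
\]
So this observation has rank one. It follows that $d_1=1$ and $\log(V_2/V_1)\ge E_1^*-o(1)$. By \eqref{rank}, every other uncensored observation has rank at least $m_0-o(v)$. Hence $P_1=(1+o(1))P_{m_0}$. Finally, by \eqref{potter},
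\[
T\ge\ah^{\,2}P_1(L_1-L_2)\ge(1-o(1))\,\ah^{\,2}\gamma\,P_{m_0}E_1^*,
\]
and \eqref{Pm0} completes the proof.
\end{proof}

\begin{proposition}\label{prop4}
Let $v\to\infty$ and $y,\epsilon>0$. For every sufficiently large $M$, we eventually have
\[
\PP(\mathcal I>y)\le e^{-(y-\epsilon)v}\quad\text{and}\quad\PP(\mathcal E^+(1))\ge e^{-(y+\epsilon)v}.
\]
In Setting II, the same lower bound holds for $\PP(\mathcal E^-)$ and for $\inf_{0\le\theta\le1}\PP(\mathcal E^+(\theta))$.
\end{proposition}

\begin{proof}
We use the G\"artner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in the following form. Suppose that $v^{-1}\log\EE e^{xvY}\to\Psi(x)$, with $\Psi$ finite and differentiable on $\mathbb R$. Then $Y$ satisfies a large deviation principle with speed $v$, whose rate at the point $\Psi'(x)$ is $x\Psi'(x)-\Psi(x)$.

\emph{The rv $\xi$} (Setting II). The coefficients of the iid centered rv's $pE_j^*-d_j^*$ in $v\xi$ tend to zero uniformly. A Taylor expansion gives
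\[
v^{-1}\log\EE e^{xv\xi}\to x^2(1-M^{1-2\beta})/4.
\]
So the rate of $\xi$ at $z$ is $z^2/(1-M^{1-2\beta})$, which tends to $z^2$ as $M\to\infty$.

\emph{The rv $\eta$.} We have $v\eta=\sum_{j\le m}u_jE_j^*$, where $u_j:=j^{-1}\sum_{i\le j}i^{-1}\le1$ and $\sum_{j\le m}u_j=O(\log^2m)=o(v)$. For $0<x<1$,
\[
\log\EE e^{xv\eta}\le\frac x{1-x}\sum_{j\le m}u_j=o(v).
\]
Hence $\PP(\eta\ge z)\le e^{-(z-o(1))v}$. Also, $\PP(E_1^*\ge1+vz)=e^{-1-vz}$.

\emph{The rv $\zeta$.} A Riemann sum gives, for all real $x$,
\[
v^{-1}\log\EE\zeta^{xv}\to\Psi_M(x):=x\log M+\int_{1/M}^M\log\big(q+pe^{-x/(ps)}\big)\,ds.
\]
For $x>0$, a change of variables and the definition of $J$ show that, as $M\to\infty$,
\begin{align*}
\Psi_M(x)&=x\log M+\frac xp\int_{p/(Mx)}^{pM/x}\log\big(q+pe^{-1/s}\big)\,ds\\
&\to x\log\frac xp+\frac{xJ}p=x\log\frac x{e\kappa}.
\end{align*}
Let $z>0$. Markov's inequality with $x=z$ gives
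\[
\limsup_{M\to\infty}\,\limsup\,v^{-1}\log\PP(\kappa\zeta\ge z)\le z\log\frac\kappa z+z\log\frac z{e\kappa}=-z.
\]
Conversely, take $x>z$. By convexity, $\Psi_M'(x)\to\log(x/\kappa)>\log(z/\kappa)$, and so $x\Psi_M'(x)-\Psi_M(x)\to x$. Apply the G\"artner-Ellis theorem to $\log\zeta$, and then let $x\downarrow z$. We obtain
\[
\liminf_{M\to\infty}\,\liminf\,v^{-1}\log\PP(\kappa\zeta\ge z)\ge-z.
\]

\emph{Conclusion.} The event $\{\mathcal I>y\}$ is covered by finitely many events
\[
\{\xi^2\ge z_1,\ \eta\ge z_2,\ \kappa\zeta\ge z_3\},\qquad z_i\ge0,\quad z_1+z_2+z_3\ge y-\epsilon/2.
\]
Independence and the three estimates above give the upper bound.

The conditions defining $\mathcal E^+(\theta)$ are independent. Those on $d_1^*,\dots,d_{m_0}^*$ have probability at least $pq^{v/M}$. As $M\to\infty$, the rates of the other three add up to
\[
y(1-\theta)+\frac{y\theta}{1+\beta}+\frac{\beta y\theta}{1+\beta}=y.
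\]
Each of these three conditions is monotone in $\theta$, so a finite grid gives uniformity in $\theta$. The event $\mathcal E^-$ is handled in the same way.
\end{proof}

\bigskip\noindent\textbf{References}\smallskip

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Worms, J., Worms, R., 2019. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.

Bladt, M., Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.

Brosset, F., Klein, T., Lagnoux, A., Petit, P., 2020. Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.

Cheng, S., 1992. Large deviation theorem for Hill's estimator. \emph{Acta Math. Sinica (N.S.)} 8, 243--254.

de Haan, L., Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}. Springer.

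Deheuvels, P., Einmahl, J.H.J., 1996. On the strong limiting behavior of local functionals of empirical processes based upon censored data. \emph{Ann. Probab.} 24, 504--525.

Deheuvels, P., Haeusler, E., Mason, D.M., 1988. Almost sure convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.} 104, 371--381.

Delafosse, E., Guillou, A., 2002. Almost sure convergence of a tail index estimator in the presence of censoring. \emph{C. R. Math. Acad. Sci. Paris} 335, 375--380.

Dembo, A., Zeitouni, O., 1998. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Etemadi, N., 1985. On some classical results in probability theory. \emph{Sankhy\=a Ser. A} 47, 215--221.

Gin\'e, E., Guillou, A., 1999. Laws of the iterated logarithm for censored data. \emph{Ann. Probab.} 27, 2042--2067.

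G\"osgens, M., van Parys, B.P.G., Zwart, B., 2026. Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

Meraghni, D., Necir, A., Soltane, L., 2025. Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. \emph{Sankhy\=a A}.

Nagaev, A.V., 1969. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.} 14, 51--64.

Necir, A., Guesmia, N.E., Meraghni, D., 2025. Weighted estimation of the tail index under right censorship: a unified approach based on Kaplan-Meier and Nelson-Aalen integrals. arXiv:2508.09289.

Necir, A., Guesmia, N.E., Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

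Worms, J., Worms, R., 2014. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17, 337--358.

Zhang, Y., Liu, J., Pan, Z., Politis, D.N., 2018. $L_p$ and almost sure convergence of estimation on heavy tail index under random censoring. arXiv:1808.08320.
\par}

\end{document}
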